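# Optimal Error Bounds for Learning Fourier Linear Operators from Few Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subedi and Tewari showed that the linear layer of the Fourier Neural Operator can be learned agnostically with excess risk $O(n^{-1/2}+N^{-s}+K^{-2s})$. Their estimator keeps the modes up to $K$ and reads $n$ pairs of functions of smoothness $s>d/2$ at all $N^d$ points of a grid. We give an estimator that reads only $M$ values of each function and has excess risk
$$O\big(n^{-1}+n^{-1/2}M^{-s/d-1/2}+N^{-s}+K^{-2s}\big).$$
All four terms are optimal, even among learners that choose their points adaptively. A constant number of values per function therefore recovers the earlier bound. If the points may leave the grid, the discretization error disappears. In that case we also cover $s\le d/2$, and show that the optimal rate for $s<d/2$ is $\min\{n,M\sqrt n\}^{-2s/d}+K^{-2s}$.

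## 1 Introduction

Operator learning estimates a map between function spaces from examples, often to obtain a cheap surrogate for a PDE solver. Consider $w-\nabla^2w=v$ on the torus. Its solution operator $v\mapsto w$ divides the $m$-th Fourier coefficient by $1+4\pi^2|m|_2^2$. A learner who does not know the equation must infer these multipliers from pairs $(v_1,w_1),\dots,(v_n,w_n)$.

The learner sees each function at finitely many points. The usual approach reconstructs every function from a grid, so the number of points per function must grow with the desired accuracy. However, the best operator depends only on averages over the data distribution. We show that these averages can be estimated accurately even when no single function can be reconstructed. We then determine the optimal tradeoff between the number of functions and the number of values read from each.

### 1.1 Fourier Neural Operators

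A neural operator composes linear integral transforms with pointwise nonlinearities (Kovachki et al., 2023). In the Fourier Neural Operator (FNO) of Li et al. (2021), each transform multiplies Fourier coefficients by trainable weights. Subedi and Tewari (2025a) proposed this *Fourier linear operator* as a model problem, and we adopt their operator class, loss and agnostic setting.

### 1.2 Our Contribution

For a least-squares estimator based on the discrete Fourier transform (DFT), Subedi and Tewari bound the worst-case excess risk above and below by constant multiples of
$$\frac1{\sqrt n}+\frac1{N^s}+\frac1{K^{2s}}\qquad\text{and}\qquad\frac1n+\frac1{N^{2s}}+\frac1{K^{2s}},$$
respectively. We keep track of one more resource, the number $M$ of grid values read from each function. For isotropic Sobolev data with $s>d/2$, and $M$ above a constant, we prove that the minimax excess risk has order
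$$\frac1n+\frac1{\sqrt n\,M^{s/d+1/2}}+\frac1{N^s}+\frac1{K^{2s}}.\tag{1}$$
This strengthens their upper bound in several ways.

* **Fewer values suffice.** Their rate is attained with $M=O(1)$ in place of $N^d$. With $M\asymp n^{d/(2s+d)}$, the term $n^{-1/2}$ improves to $n^{-1}$, and reading more values cannot improve the rate.
* **The discretization error can be removed.** If the same number $N^d$ of points may be placed anywhere, the bound becomes $n^{-1}+n^{-1/2}N^{-s-d/2}+K^{-2s}$. This tends to zero as $n,K\to\infty$ with $N$ fixed. Their condition $N>2K$ is not needed.
* **The total cost is optimal.** Their theorem certifies excess risk $\varepsilon$ from $O(\varepsilon^{-2-d/s})$ function values. The optimal value of $nM$ has order $\varepsilon^{-1-d/(2s+d)}$. For $d=s=2$, the exponent falls from $3$ to $4/3$.
* **Every $s>0$ is covered** when the points may be placed anywhere. A different optimal rate holds below $d/2$.

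For mixed smoothness, we further improve $M^{-s/d-1/2}$ to $M^{-s-1/2}$, up to logarithms. Our bounds match up to constants, except for logarithmic factors at $s=d/2$ and in the mixed case.

### 1.3 Related Works

The closest work is that of Subedi and Tewari (2025a). Our aliasing estimate and our examples for the statistical and truncation lower bounds adapt their arguments. Their survey (2025b) suggests viewing discretization as learning with partial information, which is the view taken here.

Lanthaler et al. (2024) bound the aliasing error in evaluating a given FNO. De Hoop et al. (2023) and Chen and Sanz-Alonso (2026) obtain rates for linear operators in well-specified models with access to basis coefficients. Shi et al. (2026) study fixed encoders, and Dilen et al. (2026) study FNOs on lattices. Both obtain bounds with a resolution term that persists as the sample grows. Rowbottom et al. (2025) reduce training cost by combining several resolutions through multilevel Monte Carlo. In our setting, no function has to be read in full at a fine resolution.

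Our estimator combines several known ideas. Its first step is the approximation algorithm of Krieg (2019), which refines that of Wasilkowski and Woźniakowski (2007). Drawing a level at random and reweighting comes from unbiased multilevel Monte Carlo (Rhee and Glynn, 2015). Differencing to suppress low frequencies is a form of prewhitening (Blackman and Tukey, 1958). Cesa-Bianchi et al. (2011) use independent partial views of an example to estimate quadratic quantities without bias. The role of convexity in fast agnostic rates goes back to Lee et al. (1998). The factor $M^{-s/d-1/2}$ is the randomized integration rate of Bakhvalov (1959), whose bump functions we also use.

In functional data analysis, Cai and Yuan (2011) showed that common and independent sampling points give different rates for estimating a mean. Eldar et al. (2020) study the tradeoff between samples and entries read for Toeplitz covariance estimation, including adaptive lower bounds. These works concern other targets and losses, and do not yield (1).

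## 2 Preliminaries

### 2.1 Notation

For $m\in\mathbb Z^d$, let $\langle m\rangle=\max\{1,|m|_\infty\}$ and $[m]=\prod_{t=1}^d\max\{1,|m_t|\}$. The coordinate vectors are $e_1,\dots,e_d$. We fix a real $s>0$ and an integer $r\ge s$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,s,r$. For a complex random variable, $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$.

### 2.2 Fourier Analysis and Grids

On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, write $\varphi_m(x)=e^{2\pi\mathrm i\,m\cdot x}$ and $u_m=\int u\,\overline{\varphi_m}$. The $L^2$ norm is $\|\cdot\|$. For $N\in\mathbb N$, set
$$G_N=\{0,1/N,\dots,(N-1)/N\}^d,\qquad\Lambda=\mathbb Z^d\cap(-N/2,N/2]^d.$$
For $N=\infty$, set $G_N=\mathbb T^d$ and $\Lambda=\mathbb Z^d$. In both cases $G_N$ is a group, and $\{\varphi_m\}_{m\in\Lambda}$ is an orthonormal basis for its uniform probability measure. So if $u$ has spectrum in $\Lambda$, its Fourier coefficients and $L^2$ norm can be computed by averaging over $G_N$.

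### 2.3 Sobolev Spaces

The isotropic and mixed Sobolev norms are given by
$$\|u\|_s^2=\sum_m\langle m\rangle^{2s}|u_m|^2,\qquad\|u\|_{s,\rm mix}^2=\sum_m[m]^{2s}|u_m|^2.$$
Let $\mathcal P_s(B)$ be the set of laws of real-valued pairs $(v,w)$ with $\|v\|_s,\|w\|_s\le B$ almost surely. Define $\mathcal P_s^{\rm mix}(B)\subseteq\mathcal P_s(B)$ in the same way.

Subedi and Tewari use the squared norm $\sum_{|k|_\infty\le s}\|\partial^ku\|^2$ with integer $s$. Its Fourier weights are $\prod_t\sum_{a=0}^s(2\pi m_t)^{2a}$, so their norm dominates the mixed norm and is equivalent to it. Every distribution allowed by their theorem thus belongs to both of our classes.

Point values refer to the limit of averages over shrinking balls, set to zero where the limit does not exist. This gives the continuous representative whenever there is one.

## 3 Learning Fourier Linear Operators

For $C>0$, the class to be learned is
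$$\mathcal T=\Big\{T_\lambda:u\mapsto\sum_m\lambda_mu_m\varphi_m\ \Big|\ \lambda_m\in\mathbb C,\ \sup_m|\lambda_m|\le C\Big\}.$$
Under a distribution $\mu$, put $a_m=\mathbb E|v_m|^2$ and $b_m=\mathbb E[w_m\overline{v_m}]$. By Parseval's identity, the risk is
$$R_\mu(T_\lambda):=\mathbb E\|T_\lambda v-w\|^2=\mathbb E\|w\|^2+\sum_mf_m(\lambda_m),\qquad f_m(z)=a_m|z|^2-2\operatorname{Re}(\bar zb_m).\tag{2}$$

### 3.1 Problem Setting and Error Types

Let $n,M\in\mathbb N$ and $N,K\in\mathbb N\cup\{\infty\}$. Draw $n$ independent pairs $(v_i,w_i)$ from $\mu$. An *$(n,M,N,K)$-learner* reads at most $M$ values of each of these $2n$ functions, at points of $G_N$. It may randomize, interleave the functions, and choose each point using all earlier answers. It returns $\widehat T=T_{\hat\lambda}\in\mathcal T$ with $\hat\lambda_m=0$ for $|m|_\infty>K$. Its excess risk is
$$\mathcal E(\widehat T,\mu)=\mathbb E\,R_\mu(\widehat T)-\inf_{T\in\mathcal T}R_\mu(T)=\sum_m\mathbb E\Big[f_m(\hat\lambda_m)-\min_{|z|\le C}f_m(z)\Big].\tag{3}$$

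Finite $n$, $N$ and $K$ cause the statistical, discretization and truncation errors of Subedi and Tewari. Their observation model is the case $M\ge N^d$. We call the additional error caused by the budget $M$ the *subsampling error*.

### 3.2 A Randomized Least-Squares Estimator

We first construct a *sketch* $(\tilde u_m)$ of a function $u$. It estimates Fourier coefficients up to frequencies far beyond those that $M$ points can resolve. Set
$$F_k=\{m\in\Lambda:\langle m\rangle\le2^k\},\qquad q_k=2\cdot4^r3^d2^{dk},\qquad M_0=2(dr+3)q_0.$$
Given $M\ge M_0$, let $\kappa\ge0$ be the largest integer with $2(dr+3)q_\kappa\le M$, and put $q=q_\kappa$. Let $J$ be the least positive integer with $2^{dJ}\ge\sqrt n$.

**Step 1: low frequencies.** Start from $g^{-1}=0$. For $k=0,\dots,\kappa$, draw $q_k$ fresh independent uniform points $x_l\in G_N$ and set
$$g^k=g^{k-1}+\sum_{m\in F_k}\Big(\frac1{q_k}\sum_{l=1}^{q_k}(u-g^{k-1})(x_l)\,\overline{\varphi_m(x_l)}\Big)\varphi_m.$$
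For $m\in F_\kappa$, let $\tilde u_m$ be the $m$-th coefficient of $g^\kappa$.

**Step 2: high frequencies.** Let $h_k=\max\{1,\lfloor2^{-k-1}N\rfloor\}/N$, or $h_k=2^{-k-1}$ if $N=\infty$. The difference operator
$$\Delta_{k,t}u(x)=\sum_{a=0}^r(-1)^{r-a}\binom ra u(x+ah_ke_t)$$
multiplies $u_m$ by $\chi_k(m_t)$, where $\chi_k(a)=(e^{2\pi\mathrm i\,ah_k}-1)^r$. Define a distribution on $\{1,\dots,J\}$ by
$$p_j\propto j^{-2}+(J+1-j)^{-2}+J^{-1}.\tag{4}$$
The weights on the right sum to less than $5$.

Draw $q$ independent pairs $(x_l,j_l)$ from $\operatorname{Unif}(G_N)\otimes p$. For $k=\kappa+j$ and $m\in F_k\setminus F_{k-1}$, let $t$ be the first index with $|m_t|=|m|_\infty$, and set
$$\tilde u_m=\frac1{q\,p_j\,\chi_k(m_t)}\sum_{l=1}^q\mathbf 1[j_l=j]\,\Delta_{k,t}u(x_l)\,\overline{\varphi_m(x_l)}.\tag{5}$$
Step 1 reads at most $2q$ values and Step 2 at most $(dr+1)q$. A sketch therefore costs at most $M/2$ values.

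**Step 3: fitting.** For each $i$, take two sketches $\tilde v_i,\tilde v_i'$ of $v_i$ and one sketch $\tilde w_i$ of $w_i$, all with independent randomness. For $m\in F:=\{m\in F_{\kappa+J}:|m|_\infty\le K\}$, compute
$$\hat a_m=\frac1n\sum_i\operatorname{Re}\big(\tilde v'_{i,m}\overline{\tilde v_{i,m}}\big),\qquad\hat b_m=\frac1n\sum_i\tilde w_{i,m}\overline{\tilde v_{i,m}}.$$
Let $\hat\lambda_m$ minimize $\hat a_m|z|^2-2\operatorname{Re}(\bar z\hat b_m)$ over $|z|\le C$. Although $\hat a_m$ may be negative, the minimizer is explicit: it equals $\hat b_m/\max\{\hat a_m,|\hat b_m|/C\}$ when $\hat b_m\ne0$. Set $\hat\lambda_m=0$ outside $F$, and return $\widehat T=T_{\hat\lambda}$.

The points are chosen nonadaptively. The estimator does not use $B$, and it uses $s$ only through the upper bound $r$.

### 3.3 Error Bounds

Define
$$\rho_s(n,M)=\begin{cases}n^{-1}+n^{-1/2}M^{-s/d-1/2},&s>d/2,\\ n^{-1}\log(2n)+(M\sqrt n)^{-1}\log^2(2n),&s=d/2,\\ n^{-2s/d}+(M\sqrt n)^{-2s/d},&s<d/2.\end{cases}$$

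**Theorem 1 (Upper Bound).** *Let $M\ge M_0$, and suppose that $s>d/2$ or $N=\infty$. For all $n,K$ and all $\mu\in\mathcal P_s(B)$, the estimator of Section 3.2 satisfies*
$$\mathcal E(\widehat T,\mu)\lesssim B^2(C+1)^2\big(\rho_s(n,M)+N^{-s}+K^{-2s}\big).$$

The proof, in Appendix B, also gives the rate $n^{-1}+N^{-s}+K^{-2s}$ for the DFT estimator itself.

**Proof Technique for Upper Bound:** A plain Monte Carlo estimate of $u_m$ is unbiased, but its variance does not decay with $m$. The estimate (5) has variance of order $\langle m\rangle^{-2s}/(Mp_j)$, because differencing damps the low frequencies. For $s>d/2$, these variances sum to $O(M^{-2s/d})$ however many modes are estimated. Since the sketches are independent, their errors average out across the sample. A perturbation lemma then charges the sketching noise linearly and the sampling noise quadratically.

**Theorem 2 (Lower Bound).** *Let $C\ge1$, and suppose that $s>d/2$ or $N=\infty$. If $s\ne d/2$, every $(n,M,N,K)$-learner satisfies*
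$$\sup_{\mu\in\mathcal P_s(B)}\mathcal E(\widehat T,\mu)\gtrsim B^2\big(\rho_s(n,M)+N^{-s}+K^{-2s}\big).$$
*If $s=d/2$, the same holds with the factor $\log^2(2n)$ deleted from $\rho_s$.*

Appendix C contains the proof.

The two theorems give the total cost stated in Section 1.2. Fix $B$, $C\ge1$ and $s>d/2$, and let $\beta=d/(2s+d)$. Excess risk $\varepsilon$ requires $n=\Omega(\varepsilon^{-1})$ and $nM^{1/\beta}=\Omega(\varepsilon^{-2})$. Hence
$$nM=n^{1-\beta}(nM^{1/\beta})^\beta=\Omega(\varepsilon^{-1-\beta}).$$
This is attained with $n$ of order $\varepsilon^{-1}$, $M$ of order $\varepsilon^{-\beta}$, and $N,K$ large enough.

Under mixed smoothness, the exponents no longer depend on $d$.

**Theorem 3 (Mixed Smoothness).** *Let $s>1/2$, and let $M$ exceed a constant depending on $d$ and $r$. For all $n,N,K$, there is an $(n,M,N,K)$-learner with*
$$\sup_{\mu\in\mathcal P^{\rm mix}_s(B)}\mathcal E(\widehat T,\mu)\lesssim B^2(C+1)^2\Big(\frac1n+\frac{(\log M)^{s(d-1)}}{\sqrt n\,M^{s+1/2}}+\frac1{N^s}+\frac1{K^{2s}}\Big).$$
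*For $C\ge1$, this supremum is $\gtrsim B^2(n^{-1}+n^{-1/2}M^{-s-1/2}+N^{-s}+K^{-2s})$ for every $(n,M,N,K)$-learner.*

We prove Theorem 3 in Appendix D.

## 4 Discussion and Future Work

The resolution of the data and the number of values read play different roles. A fixed grid hides part of every function and leaves an error $N^{-s}$ that more samples cannot remove. A small budget only adds noise, which more samples do remove.

Two logarithmic gaps remain, at $s=d/2$ and for mixed smoothness with $d\ge2$. For integration of a single function, the analogue of the second logarithm is known to be removable (Ullrich, 2017). Our constants, including $M_0$, grow with $d$ and $r$, and we have not optimized them.

Like Subedi and Tewari, we assume exact function values and outputs in $\mathcal T$. Differencing does not damp measurement noise, so noisy values need a separate analysis. Nonlinear layers also need a new idea, since their risk is not determined by second moments.

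## Appendix A: Technical Lemmas

Throughout, $\omega_m$ denotes either $\langle m\rangle^s$ or $[m]^s$, and $\|u\|_\omega^2=\sum_m\omega_m^2|u_m|^2$.

**Lemma 1.** *Let $N<\infty$. Assume $s>d/2$ in the isotropic case and $s>1/2$ in the mixed case. The function $Iu=\sum_{m\in\Lambda}\big(\sum_{\ell\in\mathbb Z^d}u_{m+N\ell}\big)\varphi_m$ agrees with $u$ on $G_N$, and*
$$\|Iu\|_\omega\lesssim\|u\|_\omega,\qquad\|Iu-u\|\lesssim N^{-s}\|u\|_\omega.$$

*Proof.* Since $\sum_m\omega_m^{-2}<\infty$, the Fourier series of $u$ converges absolutely. Also $\varphi_{m+N\ell}=\varphi_m$ on $G_N$, which gives the first claim.

We next show that for $m\in\Lambda$,
$$\nu_m:=\sum_{\ell\ne0}\omega_{m+N\ell}^{-2}\lesssim\min\{N^{-2s},\omega_m^{-2}\}.$$
In the isotropic case, use $|m+N\ell|_\infty\ge N|\ell|_\infty/2$ and $\langle m\rangle\le N$. In the mixed case, $\nu_m=\prod_t(\alpha_t+z_t)-\prod_t\alpha_t$ with $\alpha_t=\langle m_t\rangle^{-2s}\le1$. Here $z_t\lesssim N^{-2s}\le\alpha_t$ by the one-dimensional case. Expanding the product gives both bounds.

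By Cauchy–Schwarz,
$$|(Iu)_m-u_m|^2\le\nu_m\sum_{\ell\ne0}\omega_{m+N\ell}^2|u_{m+N\ell}|^2.$$
Summing over $m\in\Lambda$ with weights $\omega_m^2$ gives the first inequality. Summing without weights, and using $\omega_m\ge(N/2)^s$ outside $\Lambda$, gives the second. ∎

The next argument is that of Krieg (2019). We include it because we need it on $G_N$ as well as on the torus.

**Lemma 2.** *Run Step 1 with nested sets $F_k\subseteq\Lambda$ and sizes $q_k\ge2\cdot4^r|F_k|$. Suppose that $\omega_m\ge c\,2^{sk}$ on $\Lambda\setminus F_k$ for some $c\in(0,1]$. If $u$ has spectrum in $\Lambda$, then for $m\in F_\kappa$,*
$$\mathbb E\tilde u_m=u_m,\qquad\operatorname{Var}\tilde u_m\le2c^{-2}4^{-s(\kappa-1)}\|u\|_\omega^2/q_\kappa.$$

*Proof.* Given $g^{k-1}$, the coefficient of $g^k$ at $m\in F_k$ has mean $u_m$ and variance at most $\|u-g^{k-1}\|^2/q_k$. Its coefficients outside $F_k$ vanish. Put $U=c^{-2}\|u\|_\omega^2$ and $\epsilon_k=\mathbb E\|u-g^k\|^2$. Then
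$$\epsilon_{-1}\le U,\qquad\epsilon_k\le4^{-sk}U+\frac{\epsilon_{k-1}}{2\cdot4^r}.$$
Since $s\le r$, induction gives $\epsilon_k\le2\cdot4^{-sk}U$. Finally, $\operatorname{Var}\tilde u_m\le\epsilon_{\kappa-1}/q_\kappa$. ∎

**Lemma 3.** *Let $k\ge1$ and $2^k<N$. Every integer $a$ satisfies $|\chi_k(a)|\le(2\pi)^r(2^{-k}|a|)^s$. If $2^{k-1}<|a|\le\min\{2^k,N/2\}$, then $|\chi_k(a)|\ge2^{-r}$.*

*Proof.* We have $2^{-k-2}\le h_k\le\max\{1/N,2^{-k-1}\}\le2^{-k}$. So $|\chi_k(a)|\le(2\pi)^r\min\{1,2^{-k}|a|\}^r$, and the first claim follows from $s\le r$. In the stated range, $1/8\le|a|h_k\le1/2$. Therefore $|\chi_k(a)|^{1/r}=2\sin(\pi|a|h_k)\ge1/2$. ∎

**Lemma 4.** *Let $f(z)=a|z|^2-2\operatorname{Re}(\bar zb)$ with $a>0$. Define $\hat f$ likewise from $\hat a\in\mathbb R$ and $\hat b\in\mathbb C$. Let $z^\star$ and $\hat z$ minimize $f$ and $\hat f$ on $|z|\le C$. If $\delta,\delta'\ge0$ and $C|\hat a-a|+|\hat b-b|\le\delta+\delta'$, then*
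$$f(\hat z)-f(z^\star)\le4\delta^2/a+8C\delta'.$$

*Proof.* Call the left side $\epsilon$. First-order optimality of $z^\star$ gives $\epsilon\ge a|\hat z-z^\star|^2$. The function $f-\hat f$ is $2(\delta+\delta')$-Lipschitz on the disc, and $\hat f(\hat z)\le\hat f(z^\star)$. Hence
$$\epsilon\le2(\delta+\delta')|\hat z-z^\star|\le2\delta\sqrt{\epsilon/a}+4C\delta'\le\epsilon/2+2\delta^2/a+4C\delta'.\qquad∎$$

**Lemma 5.** *Let $(v,w)\sim\mu$ be possibly complex-valued, with spectrum in $\Lambda$ and $\|v\|_\omega,\|w\|_\omega\le B$. Let $F\subseteq\Lambda$ be finite. Suppose that the sketch satisfies $\mathbb E\tilde u_m=u_m$ and $\operatorname{Var}\tilde u_m\le\sigma_m^2\|u\|_\omega^2$ for all $m\in F$ and all $u$ with spectrum in $\Lambda$. Then, for every $F'\subseteq F$, the output of Step 3 satisfies*
$$\frac{\mathcal E(\widehat T,\mu)}{B^2(C+1)^2}\le\frac4n\sum_{F'}\omega_m^{-2}+\frac{16}{\sqrt n}\Big(\sum_{F'}\frac{\sigma_m^2}{\omega_m^2}\Big)^{1/2}+\frac8{\sqrt n}\sum_{F'}\sigma_m^2+\sup_{\Lambda\setminus F'}\omega_m^{-2},$$
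*where an empty supremum is zero.*

*Proof.* The $m$-th summand of (3) is at most $\mathbb E(C|v_m|+|w_m|)^2$. Summing over $m\notin F'$ gives the last term.

Now take $m\in F'$. If $a_m=0$, then $f_m\equiv0$, so assume $a_m>0$. Let $a_m^\circ=n^{-1}\sum_i|v_{i,m}|^2$ and $b_m^\circ=n^{-1}\sum_iw_{i,m}\overline{v_{i,m}}$. Apply Lemma 4 with
$$\delta=C|a_m^\circ-a_m|+|b_m^\circ-b_m|,\qquad\delta'=C|\hat a_m-a_m^\circ|+|\hat b_m-b_m^\circ|.$$
Since $|v_m|,|w_m|\le B/\omega_m$, both $a_m^\circ$ and $b_m^\circ$ have variance at most $a_mB^2/(n\omega_m^2)$. Thus $\mathbb E\delta^2/a_m\le(C+1)^2B^2/(n\omega_m^2)$, which gives the first term.

Independent complex variables $Y,Z$ satisfy
$$\operatorname{Var}(Y\bar Z)=|\mathbb EY|^2\operatorname{Var}Z+|\mathbb EZ|^2\operatorname{Var}Y+\operatorname{Var}Y\operatorname{Var}Z.$$
Given the sample, $\hat a_m-a_m^\circ$ and $\hat b_m-b_m^\circ$ are averages of independent centered variables. With $\gamma_m^2=\mathbb E(|v_m|^2+|w_m|^2)$, each therefore has second moment at most $(2B^2\gamma_m^2\sigma_m^2+B^4\sigma_m^4)/n$. Hence
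$$\mathbb E\delta'\le(C+1)\big(\sqrt2B\gamma_m\sigma_m+B^2\sigma_m^2\big)/\sqrt n.$$
Multiply by $8C$ and sum over $F'$. Cauchy–Schwarz and $\sum_m\omega_m^2\gamma_m^2\le2B^2$ give the two middle terms. ∎

The last lemma controls adaptive learners. A *transcript* consists of an algorithm's random seed, its queries and their answers.

**Lemma 6.** *Let $\Sigma\succeq\frac12\mathrm{Id}$, and let $z$ be a real vector with $|z|_\infty^2\le\gamma$. An algorithm adaptively reads at most $k$ coordinates of each of $n$ i.i.d. vectors $W^1,\dots,W^n$. Let $P$ and $P'$ be the laws of its transcript when the vectors are $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma+zz^\top)$. Then $\operatorname{TV}(P,P')\le k\gamma\sqrt n$.*

*Proof.* It suffices to treat a fixed seed. Let $S_i$ be the set of coordinates read from $W^i$. For fixed sets $A_i$, the event that $S_i=A_i$ for all $i$ depends only on $(W^i_{A_i})_i$. This has two consequences. The likelihood ratio of the transcript is that of the Gaussian marginals on the sets $S_i$. Also, given the transcript, the unread coordinates have their usual Gaussian conditional law.

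Write $\Sigma_S$ for a principal submatrix, and put
$$\ell_i=z_{S_i}^\top\Sigma_{S_i}^{-1}z_{S_i}\le\bar\ell:=2k\gamma,\qquad Q_i=z_{S_i}^\top\Sigma_{S_i}^{-1}W^i_{S_i}.$$
The rank-one update formulas for the determinant and inverse give
$$\log\frac{dP}{dP'}=\frac12\sum_i\Big(\log(1+\ell_i)-\frac{Q_i^2}{1+\ell_i}\Big).$$

Under $\mathcal N(0,\Sigma)$, the variable $H_i=z^\top\Sigma^{-1}W^i$ has $\operatorname{Cov}(W^i,H_i)=z$. Given the transcript, it thus has mean $Q_i$ and variance $\operatorname{Var}H_i-\ell_i$. The law of total variance yields $\mathbb E_PQ_i^2=\mathbb E_P\ell_i$. Consequently,
$$\operatorname{KL}(P\|P')\le\frac12\sum_i\mathbb E_P\ell_i\,\Big(1-\frac1{1+\bar\ell}\Big)\le\frac{n\bar\ell^2}2.$$
Pinsker's inequality $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$ completes the proof. ∎

## Appendix B: Proof of Upper Bound (Theorem 1)

### B.1 The discretization error

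Suppose $N<\infty$, and let $\mu'$ be the law of $(Iv,Iw)$. The learner receives the same values under $\mu$ and $\mu'$. Every $T\in\mathcal T$ has operator norm at most $C$, so Lemma 1 gives
$$\begin{aligned}|R_\mu(T)-R_{\mu'}(T)|&\le\mathbb E\big[(C\|v-Iv\|+\|w-Iw\|)(\|Tv-w\|+\|TIv-Iw\|)\big]\\&\lesssim B^2(C+1)^2N^{-s}.\end{aligned}$$
The two excess risks differ by at most twice this bound. Moreover, the Sobolev norms under $\mu'$ are $\lesssim B$. It therefore suffices to prove the theorem, without the term $N^{-s}$, for possibly complex-valued data with spectrum in $\Lambda$. For $N=\infty$, no reduction is needed.

### B.2 The variance of the sketch

Let $u$ have spectrum in $\Lambda$. Put $L=2^\kappa$, so that $L^d\asymp q\asymp M$. On $F_\kappa$, Lemma 2 with $c=1$ gives unbiasedness and $\sigma_m^2\lesssim L^{-2s-d}$.

Let $m\in F_k\setminus F_{k-1}$ with $k=\kappa+j$. Then $2^{k-1}<|m_t|\le\min\{2^k,N/2\}$, so Lemma 3 applies. Each summand in (5) has mean $p_j\chi_k(m_t)u_m$ and second moment $p_j\|\Delta_{k,t}u\|^2$. Thus $\tilde u_m$ is unbiased, and
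$$\operatorname{Var}\tilde u_m\le\frac{4^r\|\Delta_{k,t}u\|^2}{qp_j}\lesssim\frac{L^{-2s-d}\,4^{-sj}}{p_j}\|u\|_s^2.$$

### B.3 The remaining errors

Apply Lemma 5 with $F'=\{m\in F:\langle m\rangle\le n^{1/d}\}$. Write
$$A=\sum_{j=1}^J\frac{2^{(d-2s)j}}{p_j}\gtrsim1,\qquad S(y)=\sum_{\langle m\rangle\le y}\langle m\rangle^{-2s},\qquad L'=\min\{L,n^{1/d}\}.$$
Since $|F_{\kappa+j}|\lesssim L^d2^{dj}$, Section B.2 gives
$$\sum_{F'}\sigma_m^2\lesssim L^{-2s}A,\qquad\sum_{F'}\frac{\sigma_m^2}{\omega_m^2}\lesssim L^{-2s-d}S(L')+L^{-4s}A.$$
Every $m\in\Lambda\setminus F'$ has $\langle m\rangle>\min\{K,n^{1/d},2^JL\}$, and $(2^JL)^d\asymp M\sqrt n$. Therefore
$$\frac{\mathcal E(\widehat T,\mu)}{B^2(C+1)^2}\lesssim\frac{S(n^{1/d})}n+\frac{L^{-s-d/2}\sqrt{S(L')}+L^{-2s}A}{\sqrt n}+n^{-2s/d}+(M\sqrt n)^{-2s/d}+K^{-2s}.\tag{6}$$
Each regime uses a different summand of (4).

* If $s>d/2$, then $S\lesssim1$ and $A\le5\sum_jj^22^{(d-2s)j}\lesssim1$. Also $L^{-2s}\le L^{-s-d/2}$ and $(M\sqrt n)^{-2s/d}\le n^{-1/2}M^{-s/d-1/2}$.
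* If $s=d/2$, then $S(L')\le S(n^{1/d})\lesssim\log(2n)$ and $A\le5J^2\lesssim\log^2(2n)$.
* If $s<d/2$, then $S(y)\lesssim y^{d-2s}$ and $A\le5\sum_j(J+1-j)^22^{(d-2s)j}\lesssim2^{(d-2s)J}\lesssim n^{1/2-s/d}$.

In each case the right side of (6) is $\lesssim\rho_s(n,M)+K^{-2s}$. ∎

**Remark.** For $s>d/2$ and $2K<N<\infty$, the DFT estimator of Subedi and Tewari is Step 3 with $\tilde u_m=(Iu)_m$ and $F=\{m:|m|_\infty\le K\}$. Section B.1 and Lemma 5 with $\sigma_m=0$ bound its excess risk by a constant times $B^2(C+1)^2(n^{-1}+N^{-s}+K^{-2s})$.

## Appendix C: Proof of Lower Bound (Theorem 2)

It suffices to prove each term separately. We use the testing reduction of Le Cam and Assouad (see Tsybakov, 2009, Chapter 2) in the following form.

Consider distributions $\mu_\xi$ indexed by signs $\xi\in\{\pm1\}^{\mathcal J}$, where $\mathcal J\subset\mathbb Z^d$ is finite. Suppose that for all $\xi$ and all $m\in\mathcal J$:

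* **(a)** $b_m$ is real with sign $\xi_m$, and $\min\{|b_m|,b_m^2/a_m\}\ge g_m$;
* **(b)** flipping $\xi_m$ changes the law of the transcript by at most $1/2$ in total variation.

Then
$$\max_\xi\mathcal E(\widehat T,\mu_\xi)\ge\frac14\sum_{m\in\mathcal J}g_m.\tag{7}$$
Indeed, $z=\xi_m\min\{1,|b_m|/a_m\}$ is feasible and has $f_m(z)\le-g_m$. On the other hand, $f_m(\hat\lambda_m)\ge0$ whenever $\xi_m\operatorname{Re}\hat\lambda_m\le0$. By (b), this event has probability at least $1/4$ when $\xi$ is uniform. All summands in (3) are nonnegative, so (7) follows.

### C.1 The truncation, discretization and statistical errors

**Truncation.** For $K<\infty$, take $v=w=\sqrt2B(K+1)^{-s}\cos(2\pi(K+1)x_1)$. The identity has risk zero, while $\widehat Tv=0$. The excess risk is $B^2(K+1)^{-2s}$.

**Discretization.** For $N<\infty$, let $\epsilon=B/(2N^s)$. Take $w\equiv B$ and $v=\xi_0\epsilon(1-\cos2\pi Nx_1)$. Then $\|v\|_s\le B$, and $v$ vanishes on $G_N$, so the transcript does not depend on $\xi_0$. Since $a_0=\epsilon^2$ and $b_0=\xi_0B\epsilon$, inequality (7) gives $B^2/(8N^s)$.

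**Statistical error.** Let $\mathcal J$ consist of the first $2n$ elements of $\mathbb N^d$, ordered by sup norm. The $k$-th has norm at most $2k^{1/d}$. Draw $m$ uniformly from $\mathcal J$, and take
$$v=\sqrt2B\langle m\rangle^{-s}\cos(2\pi m\cdot x),\qquad w=\xi_mv.$$
Then $a_m=\xi_mb_m=B^2\langle m\rangle^{-2s}/(4n)$. A given mode appears in the sample with probability at most $1/2$, which proves (b). So (7) gives a lower bound of order $B^2n^{-1}\sum_{k\le2n}k^{-2s/d}$. In all three regimes, this has the order of $B^2$ times the first term of $\rho_s$.

### C.2 Encoding vectors as functions

Fix a smooth $\psi\ge0$ supported in $(0,1/(3d))^d$ with integral one, and let $\hat\psi(y)=\int\psi(x)e^{-2\pi\mathrm i\,y\cdot x}dx$. If $|y|_\infty\le1/2$, the phase on the support is at most $\pi/3$ in absolute value. Hence $|\hat\psi(y)|\ge1/2$ for such $y$.

Let $L\in\mathbb N$ and $D=L^d$. For $X\in\mathbb R^D$, indexed by $j\in\{0,\dots,L-1\}^d$, define
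$$\Psi X(x)=\sum_jX_j\psi(Lx-j),\qquad\hat X_m=\frac1D\sum_jX_je^{-2\pi\mathrm i\,m\cdot j/L}.$$
The bumps have disjoint supports, so a value of $\Psi X$ depends on at most one coordinate of $X$. Also $(\Psi X)_m=\hat\psi(m/L)\hat X_m$. The sequence $\hat X$ is $L$-periodic, and $\sum|\hat X_m|^2$ over one period equals $|X|_2^2/D$. It follows that
$$\|\Psi X\|_s\le c_0L^s\frac{|X|_2}{\sqrt D},\qquad c_0^2:=\sup_y\sum_{\ell\in\mathbb Z^d}(1+|y+\ell|_\infty)^{2s}|\hat\psi(y+\ell)|^2\in[1,\infty).\tag{8}$$

### C.3 The subsampling error for $s>d/2$

We hide a small mean beneath a random function of integral zero. Set
$$L=\lceil(2M)^{1/d}\rceil,\qquad\eta=\frac1{10\sqrt{nM}},\qquad\alpha=\frac B{3c_0L^s}.$$
Let $Z\in\mathbb R^D$ have i.i.d. coordinates with density $p(z)=\cos^2(\pi z/2)\mathbf 1[|z|\le1]$, and let $\bar Z$ be their average. Take
$$X_j=Z_j-\bar Z+\xi_0\eta,\qquad v=\alpha\Psi X,\qquad w\equiv B.$$
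Since $|X|_\infty\le3$, inequality (8) gives $\|v\|_s\le B$. The zeroth Fourier coefficient of $v$ is exactly $\xi_0\alpha\eta$. So (a) holds with $\mathcal J=\{0\}$ and $g_0=B\alpha\eta$.

To verify (b), let the learner read $M$ coordinates of each copy of $X$. The coordinates are exchangeable. Given the past, the law of any unread coordinate of a copy thus depends only on the values already read from that copy, and not on their positions. Fix an ordering of the coordinates. We may answer the $k$-th new request to each copy with its $k$-th coordinate, without changing the law of the transcript.

Let $\zeta\in\mathbb R^D$ equal $1$ on the first $M$ coordinates, $-1$ on the next $M$, and $0$ elsewhere. Put $Z'=Z+\xi_0\eta\zeta$. Then $Z'$ has the same average as $Z$, so $X_j=Z'_j-\bar Z'$ on the first $M$ coordinates. The transcript is therefore obtained from $n$ copies of $Z'$ by a rule that does not involve $\xi_0$.

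Flipping $\xi_0$ shifts $2nM$ independent coordinates by $\pm2\eta$. For one coordinate, the squared Hellinger distance is
$$\int\big(\sqrt{p(z-\eta)}-\sqrt{p(z+\eta)}\big)^2dz\le4\eta^2\int\big((\sqrt p)'\big)^2=\pi^2\eta^2.$$
Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. The total variation distance is thus at most $\pi\eta\sqrt{2nM}<1/2$. Now (7) gives the lower bound
$$B\alpha\eta/4\gtrsim B^2n^{-1/2}M^{-s/d-1/2}.$$

### C.4 The subsampling error for $s\le d/2$

Here we hide one sign at each of about $M\sqrt n$ frequencies. Let $L$ be the least odd positive integer with $D=L^d\ge32M\sqrt n$. Let $\mathcal J$ contain one element of each pair $\pm m$ with $0<|m|_\infty<L/2$, so $|\mathcal J|=(D-1)/2$. The vectors
$$y_m=\sqrt{2/D}\,\big(\cos(2\pi m\cdot j/L)\big)_j,\qquad y_m'=\sqrt{2/D}\,\big(\sin(2\pi m\cdot j/L)\big)_j,\qquad m\in\mathcal J,$$
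are orthonormal. Draw $(X,Y)\sim\mathcal N(0,\Sigma_\xi)$, where
$$\Sigma_\xi=\begin{pmatrix}\mathrm{Id}&\Xi/2\\\Xi/2&\mathrm{Id}\end{pmatrix},\qquad\Xi=\sum_{m\in\mathcal J}\xi_m\big(y_my_m^\top+y_m'y_m'^\top\big).$$

The eigenvalues of $\Sigma_\xi$ lie in $[1/2,3/2]$. For $\Omega=\{|X|_2^2+|Y|_2^2\le12D\}$, Chernoff's bound gives
$$\mathbb P(\Omega^c)\le\mathbb P(\chi^2_{2D}>8D)\le2^De^{-2D}\le e^{-D}.$$
Put $\alpha=B/(\sqrt{12}\,c_0L^s)$ and $(v,w)=\alpha\mathbf 1_\Omega\,(\Psi X,\Psi Y)$. By (8), the law of this pair belongs to $\mathcal P_s(B)$.

**Condition (a).** We have $\hat X_m=(y_m\cdot X-\mathrm i\,y_m'\cdot X)/\sqrt{2D}$, and likewise for $Y$. Hence
$$\mathbb E|\hat X_m|^2=\frac1D,\qquad\mathbb E\big[\hat Y_m\overline{\hat X_m}\big]=\frac{\xi_m}{2D},\qquad\mathbb E|\hat X_m|^4=\mathbb E|\hat Y_m|^4=\frac2{D^2}.$$
By Cauchy–Schwarz, $\mathbb E[|\hat X_m\hat Y_m|\mathbf 1_{\Omega^c}]\le\sqrt2e^{-D/2}/D\le1/(4D)$.

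The reflection $j\mapsto-j\pmod L$ preserves $\Omega$ and the law of $(X,Y)$, and it conjugates $\hat X_m$ and $\hat Y_m$. So $b_m$ is real. With $\beta_m=\alpha^2|\hat\psi(m/L)|^2/D\ge\alpha^2/(4D)$, we obtain $a_m\le\beta_m$ and $\xi_mb_m\ge\beta_m/4$. Thus (a) holds with $g_m=\alpha^2/(64D)$.

**Condition (b).** Fix all signs except $\xi_m$, and let $\Sigma_\pm$ correspond to $\xi_m=\pm1$. Put $z_\pm=(y_m,\pm y_m)/\sqrt2$ and $z_\pm'=(y_m',\pm y_m')/\sqrt2$. These vectors have squared sup norm at most $1/D$, and
$$\Sigma_-+z_+z_+^\top+z_+'z_+'^\top=\Sigma_++z_-z_-^\top+z_-'z_-'^\top.$$
So $\Sigma_-$ and $\Sigma_+$ are joined by four rank-one changes, through matrices that are all $\succeq\frac12\mathrm{Id}$.

First omit the factor $\mathbf 1_\Omega$. The learner then reads at most $2M$ coordinates of each copy of $(X,Y)$. Four applications of Lemma 6 bound the total variation distance by $8M\sqrt n/D\le1/4$. Restoring $\mathbf 1_\Omega$ under both laws adds at most $2ne^{-D}\le4n/D^2<1/4$. This proves (b).

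Inequality (7) now gives the lower bound
$$\frac{D-1}{8}\cdot\frac{\alpha^2}{64D}\gtrsim B^2L^{-2s}\gtrsim B^2(M\sqrt n)^{-2s/d}.$$
Together with Sections C.1 and C.3, this proves Theorem 2. ∎

## Appendix D: Proof of Theorem 3

**Lower bound.** For functions of $x_1$ alone, the mixed norm is the one-dimensional Sobolev norm. A query at $x$ is then a query at $x_1$, and modes off the first axis contribute nothing to (3). The claim follows from Theorem 2 with $d=1$.

**The estimator.** Let $\mathbf k(m)$ have coordinates $\lceil\log_2\max\{1,|m_t|\}\rceil$, so that $[m]\ge2^{|\mathbf k(m)|_1-d}$. Redefine
$$F_k=\{m\in\Lambda:|\mathbf k(m)|_1\le k\},\qquad q_k=4^{r+1}3^d\,2^k(k+1)^{d-1}.$$
At most $(k+1)^{d-1}$ vectors $\mathbf k\in\mathbb N_0^d$ have $|\mathbf k|_1=k$, and each corresponds to at most $3^d2^k$ modes. Hence $q_k\ge2\cdot4^r|F_k|$.

Let $\kappa\ge0$ be the largest integer with $2(2+(r+1)^d)q_\kappa\le M$, and put $q=q_\kappa\asymp M$. Let $J$ be the least positive integer with $2^J\ge\sqrt n$. Steps 1 and 3 are unchanged.

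In each draw of Step 2, choose $j$ from (4), and then choose $\mathbf k$ uniformly subject to $|\mathbf k|_1=\kappa+j$. Each such $\mathbf k$ has probability
$$p_{\mathbf k}\ge\frac1{5j^2(\kappa+j+1)^{d-1}}.$$
Evaluate $\Delta_{\mathbf k}u(x_l)$, where $\Delta_{\mathbf k}=\prod_{t:k_t\ge1}\Delta_{k_t,t}$. This takes at most $(r+1)^d$ values, so a sketch again costs at most $M/2$.

For $\mathbf k(m)=\mathbf k$, define $\tilde u_m$ as in (5), summing over the draws equal to $\mathbf k$. Replace $p_j$ by $p_{\mathbf k}$, $\Delta_{k,t}$ by $\Delta_{\mathbf k}$, and $\chi_k(m_t)$ by $\prod_{t:k_t\ge1}\chi_{k_t}(m_t)$.

**Upper bound.** By Lemma 1, the reduction of Section B.1 applies, so assume that the spectrum lies in $\Lambda$. Put
$$\tau=2^{-s\kappa}q^{-1/2}\lesssim M^{-s-1/2}(\log M)^{s(d-1)}.$$
On $F_\kappa$, Lemma 2 with $c=2^{-sd}$ gives unbiasedness and $\sigma_m\lesssim\tau$.

Let $m\in F_{\kappa+j}\setminus F_{\kappa+j-1}$ and $\mathbf k=\mathbf k(m)$. By Lemma 3, the multiplier of $\Delta_{\mathbf k}$ at $m$ has modulus at least $2^{-rd}$, and $\|\Delta_{\mathbf k}u\|\lesssim2^{-s|\mathbf k|_1}\|u\|_{s,\rm mix}$. As in Section B.2, the sketch is unbiased, with
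$$\sigma_m^2\lesssim4^{-s(\kappa+j)}j^2(\kappa+j+1)^{d-1}/q.$$
Using $s>1/2$ and $\kappa+j+1\le(\kappa+1)(j+1)$, we obtain
$$V:=\sum_F\sigma_m^2\lesssim4^{-s\kappa}\Big(1+\frac{2^\kappa}q\sum_{j\ge1}2^{(1-2s)j}j^2(\kappa+j+1)^{2d-2}\Big)\lesssim4^{-s\kappa}(\kappa+1)^{d-1}.$$
Since $2^{(1/2-s)\kappa}$ decays faster than any power of $\kappa+1$, this last bound is both $\lesssim\tau$ and $\lesssim1/q$. Together with $\sum_m[m]^{-2s}\lesssim1$, this gives
$$\sum_F\sigma_m^2[m]^{-2s}\lesssim\tau^2+4^{-s\kappa}V\lesssim\tau^2.$$
Finally, every $m\in\Lambda\setminus F$ satisfies
$$[m]^{-2s}\lesssim K^{-2s}+4^{-s(\kappa+J)}\lesssim K^{-2s}+\tau/\sqrt n.$$
Lemma 5 with $F'=F$ now bounds the excess risk by a constant times $B^2(C+1)^2(n^{-1}+\tau n^{-1/2}+K^{-2s})$. Adding the discretization error from Section B.1 completes the proof. ∎
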